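# On the Size of Abduction Problems after Eliminating Known Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Once some subset-minimal explanations of an abduction problem are known, one may want a new problem, over the same hypotheses, from which they have been eliminated. For second-best explanations this can be done in polynomial time. For the other minimal explanations, if the theory is definite Horn and has to remain so, the cost is governed by the number $\tau$ of minimal hitting sets of the known explanations. Starting from size $s$, size $O(\tau s)$ always suffices. Size $(\tau s)^{1-\varepsilon}$ is necessary in the worst case, for every family of known explanations, provided $s$ is at least the size of the family times a polynomial in $\log\tau$ that depends on $\varepsilon$. This bound is unconditional and applies to all Horn theories that keep the hypotheses consistent. We also show that a Horn problem whose minimal explanations are the $k$-th best ones in the subset order may need size exponential in a power of $k$.

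## 1 Introduction

Abduction looks for assumptions that account for an observation. A server does not answer; a full disk would cause this, and so would an unplugged cable; each is therefore an explanation. A technician who has already examined the first wants to move on to the others. A convenient way to do so is to rewrite the problem so that the examined explanation is no longer proposed, and then use the same reasoner again.

The rewriting can be meant in three ways.

- *Deleting* the explanation removes that single set of assumptions. "The disk is full and the room is dark" remains an explanation, and becomes a minimal one.
- *Blocking* it removes every set that contains it. This also loses "the disk is full and the cable is unplugged", although the cable accounts for the observation.
- *Retracting* it keeps a set exactly when it contains some other minimal explanation.

The complexity of abduction was charted by Selman and Levesque [18] and Eiter and Gottlob [7]. Eiter and Makino [8] studied the generation of all explanations from a Horn theory, and de Colnet and Marquis [6] their generation from compiled circuits. Gurvich and Khachiyan [11] proved it hard to tell whether a list of prime implicants of a monotone formula is complete, and Farhat [9] considered additional solutions of general search problems. Liberatore and Schaerf [13] defined second-best and other-best explanations and determined their complexity. Their main tool is a reduction that adds one explanation to a problem. They ask for the opposite reduction, which removes given explanations and preserves the rest, and they propose $k$-th best explanations for further study.

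The present article differs from these works in what is measured:

- they bound the time needed to find or check an explanation, and their lower bounds rest on complexity assumptions;
- we bound the size of the rewritten problem, however it is computed, and for Horn theories no assumption is needed.

Deleting minimal explanations turns out to be cheap, which answers the question in [13] for second-best explanations under the subset and cardinality preorders. Blocking is cheap as well, and gives the other-best explanations, but it makes some assumptions inconsistent. Our main result is the price of avoiding this. Retracting a family $S$ from a definite Horn problem of size $s$ can be done in size $O(\tau(S)s)$, where $\tau(S)$ is the number of minimal hitting sets of $S$. For **every** $S$, and every $s$ above a threshold polynomial in the size of $S$, some problem requires size $(\tau(S)s)^{1-\varepsilon}$ if the result is to be Horn. Retracting one explanation can thus almost square the size of a problem, and retracting $m$ explanations of two hypotheses each can require size $2^{(1-\varepsilon)m}$.

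Several ideas come from earlier work. Branching on hitting sets is due to Reiter [17], and Mannila and Toivonen [14] proved a corresponding lower bound for algorithms that only have oracle access. That bound does not apply to a reduction, which can inspect the theory. In secret sharing, Beimel, Farràs and Mintz [3] gave upper bounds on the cost of removing a few minimal authorized sets. Farràs, Ribes-González and Ricci [10] showed that monotone functions differing on few inputs have similar complexity; ours differ in few *minimal* true inputs. Our combinatorial tool, Lemma 2, adapts the approximation method of Razborov [16] as applied to graphs of polynomials by Andreev [2] and Alon and Boppana [1]. That such arguments tolerate cyclic definitions is known from Karchmer [12], Nakayama and Maruoka [15], and Cavalar and Oliveira [5].

For disjoint pairs, a weaker exponential bound can be obtained by combining these monotone lower bounds with the usual encoding of a bit by two variables. What is new here is the optimal exponent, its validity for every family $S$, and a tradeoff between size and consistency that constrains every Horn rewriting with the right minimal explanations.

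## 2 Definitions

The notation follows [13]. Logarithms are in base two.

**Definition 1.** A *problem of abduction* $P=\langle H,M,T\rangle$ consists of two disjoint finite sets of variables, the hypotheses $H$ and the manifestations $M$, and a propositional formula $T$. A set $A\subseteq H$ is a *solution*, or *explanation*, if $A\cup\{T\}$ is consistent and entails all of $M$. The set of solutions is $SOL(P)$, and the set of those minimal under inclusion is $SOL_\subseteq(P)$.

The size $|P|$ is $|H|+|M|$ plus the number of occurrences of variables in $T$. The problem is *Horn* if $T$ is a conjunction of nonempty clauses with at most one positive literal each, and *definite* if each clause has exactly one. A definite theory is consistent with every set of hypotheses, and the variables they entail are those derived by forward chaining.

Solution sets are *convex*: if $A\subseteq B\subseteq C$ and both $A$ and $C$ are solutions, so is $B$. It inherits entailment from $A$ and consistency from $C$.

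### 2.1 Given Solutions

A *family* is a nonempty set $S=\{A_1,\ldots,A_m\}$ of nonempty finite sets, none contained in another. Its size is $\|S\|=\sum_i|A_i|$.

**Definition 2** ([13])**.** For a family $S\subseteq SOL_\subseteq(P)$, the *second-best* and the *other-best* solutions are

$$NEXT\_SOL_\subseteq(P,S)=\min(SOL(P)\setminus S,\subseteq),\qquad MIN\_SOL_\subseteq(P,S)=SOL_\subseteq(P)\setminus S.$$

A set is *free* if it contains no member of $S$. A minimal solution is free exactly when it is not in $S$.

The number of minimal sets that intersect all members of $S$ is denoted by $\tau(S)$. By complementation, it is also the number of maximal free subsets of any finite set containing $\bigcup S$. For $m$ disjoint sets of $a$ elements each, $\tau(S)=a^m$.

### 2.2 Elimination

**Definition 3.** Let $S\subseteq SOL_\subseteq(P)$ be a family, and let $P'$ have the same hypotheses as $P$.

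- $P'$ *deletes* $S$ if $SOL(P')=SOL(P)\setminus S$.
- $P'$ *blocks* $S$ if its solutions are the free solutions of $P$.
- $P'$ *retracts* $S$ if its solutions are the solutions of $P$ that contain a member of $MIN\_SOL_\subseteq(P,S)$.

The manifestations and the auxiliary variables of $P'$ are unrestricted. The reduction in [13] also adds a new hypothesis to the solutions it preserves. Allowing this would not affect our lower bounds, because a hypothesis that belongs to all solutions can be turned into a fact.

After deletion, the minimal solutions are the second-best ones. After blocking or retraction, they are the other-best ones. If $P$ is definite, retraction is the only way to obtain the other-best solutions while keeping $H$ consistent with the theory. Indeed, when $H$ is consistent, the solutions are exactly the supersets of the minimal ones.

### 2.3 Circuits as Definite Clauses

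We use the standard two-rail translation of a Boolean circuit with binary conjunctions, negations and the constant 1. Every input or gate $v$ has two variables, $v$ and $\bar v$.

- A gate $v=v_1\wedge v_2$ gives the clauses $v_1\wedge v_2\to v$, $\bar v_1\to\bar v$ and $\bar v_2\to\bar v$.
- A gate $v=\neg v_1$ gives $\bar v_1\to v$ and $v_1\to\bar v$.
- A gate $v=1$ gives the fact $v$.

The translation has linear size. If exactly one variable of each input is derived, then exactly one variable of each gate is derived: $v$ if the gate evaluates to 1, and $\bar v$ otherwise.

## 3 Second-Best Solutions

All our upper bounds use copies of the theory that see only some of the hypotheses. This extends the renaming used in [13, Lemma 1].

For $Z\subseteq H$, take a fresh variable $v^Z$ for every variable $v$ of $P$. Let $M^Z$ be the renamed set of manifestations. Let $T^Z$ be the renamed theory, conjoined with the clauses $h\to h^Z$ for $h\in Z$. It has size $O(|P|)$, and is Horn or definite if $T$ is.

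**Lemma 1.** *Assign true to the hypotheses in $A$ and false to those in $H\setminus A$. This assignment extends to a model of $T^Z$ if and only if $(A\cap Z)\cup\{T\}$ is consistent. It extends to a model of $T^Z$ that falsifies a variable of $M^Z$ if and only if $(A\cap Z)\cup\{T\}\not\models M$.*

*Proof.* Under the assignment, the clauses $h\to h^Z$ reduce to the facts $h^Z$ for $h\in A\cap Z$. What remains of $T^Z$ is a renaming of $(A\cap Z)\cup\{T\}$. ∎

In the theories we build from these copies, the hypotheses occur only negatively. When testing a set $A$ for consistency or entailment, the hypotheses outside $A$ may therefore be set to false. Different copies then share no variable, and the lemma applies to each separately.

**Theorem 1.** *Given $P$ and a family $S$ of $m$ minimal solutions, a problem that deletes $S$ can be built in polynomial time. It has size $O(|P|+m|H|)$, and is Horn or definite if $P$ is.*

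*Proof.* With fresh variables $t_1,\ldots,t_m$, let

$$M'=M^H\cup\{t_1,\ldots,t_m\},\qquad T'=T^H\wedge\bigwedge\{h\to t_i\mid 1\le i\le m,\ h\in H\setminus A_i\}.$$

By Lemma 1, a set $A$ is consistent with $T'$ exactly when it is consistent with $T$. In that case it entails $M^H$ exactly when $A\cup\{T\}\models M$, and it entails $t_i$ exactly when $A\not\subseteq A_i$. The new solutions are therefore the old ones that are contained in no $A_i$. By minimality, the only solution contained in $A_i$ is $A_i$ itself. ∎

Solutions of least cardinality are minimal under inclusion, so the theorem also covers the cardinality preorder of [13].

It does not extend to the void preorder, under which any solutions may be given. All four subsets of $\{a,b\}$ are solutions of $\langle\{a,b\},\{t\},t\rangle$. By convexity, no problem has $\emptyset$ and $\{a,b\}$ as solutions without also having $\{a\}$.

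## 4 Other Minimal Solutions

We first give the upper bounds for blocking and retraction. The second one simply tries every maximal way of avoiding the given solutions.

**Theorem 2.** *Let $S\subseteq SOL_\subseteq(P)$ be a family.*

1. *Some problem of size $O(|P|+\|S\|)$ blocks $S$. It is Horn if $P$ is.*
2. *Some problem of size $O(\tau(S)|P|)$ retracts $S$. It is Horn or definite if $P$ is.*

*Proof.* For the first claim, take the manifestations $M^H$ and the theory $T^H\wedge\bigwedge_i\bigvee_{h\in A_i}\neg h$. By Lemma 1, its solutions are the free solutions of $P$.

For the second, take a single fresh manifestation $t$ and the theory

$$T'=T^H\wedge\bigwedge_Z\Big(T^Z\wedge\big(\textstyle\bigwedge M^Z\to t\big)\Big),$$

where $Z$ ranges over the $\tau(S)$ maximal free subsets of $H$. Setting $t$ to true shows that $A$ is consistent with $T'$ exactly when it is consistent with $T$. For such an $A$, the variable $t$ can be false exactly when $(A\cap Z)\cup\{T\}\not\models M$ for every $Z$.

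Every free set is contained in some $Z$. Hence $A$ is a solution of the new problem exactly when it is consistent with $T$ and contains a free solution of $P$. Containing a free solution is the same as containing a minimal solution that is not in $S$. ∎

The factor $\tau(S)$ is essentially optimal for every $S$. The proof uses two lemmas. The first gives a collection of sets that a Horn theory cannot describe much more briefly than by listing them. The second shows that these sets have a short description when the members of $S$ are solutions as well.

Let $b$ and $w$ be positive integers, and put

$$q=2^b,\qquad \ell=wb.$$

The pair $(b,w)$ is *admissible* if $q\ge 8\ell^2$. Let $X=\mathbb F_q\times\mathbb F_q$. Its elements are called *points* and are used as variables. A *graph* is a set $\{(\alpha,p(\alpha))\mid\alpha\in\mathbb F_q\}$, where $p$ is a polynomial of degree less than $w$.

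For an admissible pair there are $q^w=2^\ell$ graphs. Each has $q$ points, and two of them share fewer than $w$ points. Writing the coefficients in a fixed basis of $\mathbb F_q$ over $\mathbb F_2$ identifies the graphs with the strings of $\ell$ bits.

**Lemma 2.** *Let $(b,w)$ be admissible. Let $P'=\langle H,M',T'\rangle$ be a Horn problem with $X\subseteq H$, and let $X_0\subseteq X$ and $B\subseteq H\setminus X$. Suppose that $U\cup B\cup\{T'\}\not\models M'$ for every $U\subseteq X_0$ that contains no graph. Then the number of graphs $G\subseteq X_0$ with $G\cup B\cup\{T'\}\models M'$ is at most*

$$|P'|\,(8\ell^2)^{2w}.$$

*Proof.* We first simplify the theory. Take a fresh variable $t$ and make it the head of every clause of $T'$ that has no positive literal. Add the clause $\bigwedge M'\to t$ and the members of $B$ as facts. Using fresh variables, split the clauses so that every body has at most two variables. The result is a set $D$ of definite clauses such that, for all $U\subseteq X_0$,

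$$U\cup D\models t\quad\text{if and only if}\quad U\cup B\cup\{T'\}\models M'.$$

The assumption for $U=\emptyset$ shows that $M'$ is not empty. A clause of $T'$ with $j$ literals produces at most $j$ clauses, and $\bigwedge M'\to t$ produces at most $|M'|$. Thus $D$ has at most $|P'|$ clauses. We may assume it has fewer than $q^w$, since otherwise the claim is trivial.

Call a subset of $X_0$ *small* if it has at most $w$ points, and let $r=8\ell$. To every variable $v$ that is in $X_0$ or occurs in $D$, associate a collection $F_v$ of small sets. The collections start empty. The following rules are applied in some fixed order, one new set at a time, until nothing can be added.

1. For $v\in X_0$, add $\{v\}$ to $F_v$.
2. For a clause of $D$ with head $v$, add to $F_v$ a small set that belongs to $F_{v'}$ for every $v'$ in the body. If the body is empty, any small set may be added.
3. Add a small set $W$ to $F_v$ if there are $W_1,\ldots,W_r\in F_v$, not necessarily distinct, whose differences $W_i\setminus W$ are pairwise disjoint.

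Rule 3 with $W_1=\cdots=W_r\subseteq W$ shows that each final collection contains all small supersets of its members. We say that $F_v$ *accepts* a set of points if that set contains a member of $F_v$.

The rest of the proof has three steps: $F_t$ is empty; every $F_v$ has few minimal members; and each clause accounts for few of the graphs that derive $t$.

*First step.* There are at most $q^2+3q^w\le q^{3w}$ collections and at most $(q^2+1)^w\le q^{3w}$ small sets. The rules are therefore applied at most $q^{6w}=2^{6\ell}$ times.

Choose $U\subseteq X_0$ at random, omitting each point independently with probability $1/(2w)$. Any given small set is contained in $U$ with probability at least $1/2$.

An application of Rule 3 *fails* if $U$ contains $W$ but none of $W_1,\ldots,W_r$. This requires $U$ to miss a point in each of $r$ disjoint small sets, which has probability at most $2^{-r}$. The probability that some application fails is at most $2^{6\ell-8\ell}\le 1/4$. The probability that $U$ contains a graph is at most

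$$q^w\Big(1-\frac1{2w}\Big)^q\le 2^\ell e^{-q/(2w)}\le 2^\ell e^{-4\ell}<\frac14 .$$

Suppose $W_0\in F_t$. By these estimates, some $U$ contains $W_0$, contains no graph, and makes no application fail. For this $U$, whenever a set $W\subseteq U$ is added to $F_v$, we have $U\cup D\models v$. This follows by induction on the applications. For Rule 1, $v\in U$. For Rule 2, all variables in the body are entailed. For Rule 3, an earlier member $W_i$ of $F_v$ is contained in $U$.

In particular $U\cup D\models t$, contrary to the assumption of the lemma. Hence $F_t$ is empty.

*Second step.* Fix $v$ and a small set $W\notin F_v$. No member of $F_v$ is contained in $W$. Take a longest sequence of members whose differences with $W$ are pairwise disjoint. By Rule 3 it has fewer than $r$ terms, so the union $K_W$ of these differences has at most $rw$ points. Every member of $F_v$ meets $K_W$, since otherwise the sequence could be extended.

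Build a tree with root $\emptyset$. A node $W\notin F_v$ with $|W|<w$ has the children $W\cup\{x\}$ for $x\in K_W$. All other nodes are leaves. The tree has at most $(rw)^w$ leaves.

Let $V$ be a minimal member of $F_v$. A node $W\subsetneq V$ is not in $F_v$ and has fewer than $w$ points. Since $V$ meets $K_W$, some child of $W$ is contained in $V$. Following such children from the root leads to $V$, which is a leaf. Thus $F_v$ has at most $(rw)^w\le(8\ell^2)^w$ minimal members.

*Third step.* Let $G\subseteq X_0$ be a graph with $G\cup D\models t$. Assign true to the variables $v$ for which $F_v$ accepts $G$, and false to the others. The points of $G$ are true by Rule 1, and $t$ is false by the first step. The assignment must therefore falsify a clause of $D$.

By Rule 2, the body of this clause cannot be empty or a single variable. The clause is $v_1\wedge v_2\to v$, and $G$ contains minimal members $W_1\in F_{v_1}$ and $W_2\in F_{v_2}$. If $W_1\cup W_2$ were small, it would belong to both collections and hence to $F_v$, making $v$ true. So it has more than $w$ points, and $G$ is the only graph containing it.

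The graph $G$ is therefore determined by a clause and two minimal members. There are at most $|P'|(8\ell^2)^{2w}$ such choices. ∎

The next lemma uses the given solutions to simulate negation. A hypothesis is absent from a maximal free set exactly when adding it would complete a member of $S$, and this is a positive condition on the other hypotheses. It plays the role that the pseudo-complements of Berkowitz [4] play for sets of a fixed cardinality. On sets that are not free the simulation gives wrong answers. This is harmless as long as those sets are solutions anyway, which ceases to be guaranteed once $S$ is retracted.

**Lemma 3.** *Let $S$ be a family, $Y=\bigcup S$, and $\lambda=\lceil 2\log\tau(S)\rceil$. Let $g\ge0$ be an integer and $(b,w)$ an admissible pair with $\ell\ge\lambda+g$, and take $X$ disjoint from $Y$. There are distinct graphs $G_{Z,u}$, one for each maximal free $Z\subseteq Y$ and each $u\in\{0,1\}^g$, and a definite problem $P$ with hypotheses $Y\cup X$, such that*

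$$SOL_\subseteq(P)=S\cup\{Z\cup G_{Z,u}\mid Z,u\},\qquad |P|=O\big(\|S\|(\lambda+1)+2^gq^3\big).$$

*Proof.* We choose the graphs, give the theory, and then determine its solutions.

Identify the subsets of $Y$ with vectors over $\mathbb F_2$. A random linear map into $\mathbb F_2^\lambda$ sends two given distinct vectors to the same value with probability $2^{-\lambda}$. Since $\binom{\tau(S)}2 2^{-\lambda}<1$, some linear map $L$ is injective on the maximal free sets. Let $G_{Z,u}$ be the graph whose string consists of $L(Z)$, then $u$, then zeros. For maximal free $Z$, these graphs are all distinct.

Consider a circuit with input $Z\subseteq Y$ and an output $e_{u,x}$ for each $u$ and each point $x$, telling whether $x\in G_{Z,u}$. Computing $L(Z)$ takes $O(|Y|\lambda)$ gates and is done once. For fixed $u$ and $\alpha$, the value of the polynomial at $\alpha$ is an affine function of $L(Z)$ over $\mathbb F_2$, and takes $O(\ell b)$ gates. Comparing it with all field elements takes $O(qb)$ more. By admissibility, the circuit has $O(|Y|\lambda+2^gq^3)$ gates.

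The problem has a single manifestation $t$. Its theory consists of the following clauses, where all variables outside $Y\cup X$ are fresh:

- (a) $\bigwedge A\to t$, for each $A\in S$;
- (b) $\bigwedge(A\setminus\{y\})\to\bar y$, for each $A\in S$ and $y\in A$;
- (c) $y\to o_y$ and $\bar y\to o_y$ for each $y\in Y$, and $\bigwedge_{y\in Y}o_y\to o$;
- (d) the two-rail translation of the circuit, with $y$ and $\bar y$ as the variables of input $y$;
- (e) $e_{u,x}\wedge x\to f_{u,\alpha}$, for each $u$ and each point $x=(\alpha,\beta)$;
- (f) $o\wedge\bigwedge_{\alpha\in\mathbb F_q}f_{u,\alpha}\to t$, for each $u$.

The clauses (b) for one set $A$ are implemented in size $O(|A|)$. Order $A$, define variables for the conjunctions of its prefixes and of its suffixes, and derive $\bar y$ from the prefix before $y$ and the suffix after it. The total size is then as claimed.

Let $C\subseteq Y\cup X$. If $C$ is not free, it is a solution by (a). Assume that $C$ is free, and let $Z=C\cap Y$. No hypothesis is the head of a clause, so no clause (a) fires. By (b), the variable $\bar y$ is derived exactly when $y\notin Z$ and $Z\cup\{y\}$ is not free. By (c), $o$ is derived exactly when $Z$ is a maximal free subset of $Y$.

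If $Z$ is not maximal, $t$ is therefore not derived. If it is maximal, exactly one of $y$ and $\bar y$ is derived for every $y$, and (d) evaluates the circuit on $Z$. By (e) and (f), $t$ is then derived exactly when $C$ contains some $G_{Z,u}$.

The solutions are thus the supersets of the members of $S$ and of the sets $Z\cup G_{Z,u}$. It remains to see that these sets are pairwise incomparable. A set $Z\cup G_{Z,u}$ is free and contains points, so it is incomparable with every member of $S$. If $Z\cup G_{Z,u}\subseteq Z'\cup G_{Z',u'}$, then $Z=Z'$ by maximality, and the two graphs coincide because both have $q$ points. ∎

The two lemmas limit every Horn problem whose minimal solutions are the other-best ones, whatever it does with the non-minimal solutions. If it is small, only few of these solutions can be assumed together without contradiction.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Let $S$ be any family, $\tau=\tau(S)$, and*

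$$s\ge c\,\|S\|\,(\log 2\tau)^c .$$

*There is a definite problem $P$ with $|P|\le s$ and $S\subseteq SOL_\subseteq(P)$ such that:*

1. *$MIN\_SOL_\subseteq(P,S)$ has at least $\tau s^{1-\varepsilon}$ members;*
2. *if $P'$ is a Horn problem over the same hypotheses with $SOL_\subseteq(P')=MIN\_SOL_\subseteq(P,S)$, then every set of hypotheses consistent with its theory contains at most $|P'|(\tau s)^\varepsilon$ of these members.*

*Proof.* Since $s\ge c$, choosing $c$ large makes $s$ as large as needed in terms of $\varepsilon$. Let $\Lambda=\log(\tau s)$ and $\lambda=\lceil2\log\tau\rceil$, and put

$$g=\lceil(1-\varepsilon)\log s\rceil,\qquad b=\Big\lceil\frac{18}{\varepsilon}\log\Lambda\Big\rceil,\qquad w=\Big\lceil\frac{\lambda+g}{b}\Big\rceil .$$

For large $s$ we have $\lambda+g\le\ell\le 2\Lambda+2+b\le3\Lambda$. Hence $8\ell^2\le\Lambda^3\le q$, and the pair $(b,w)$ is admissible. Since $w=\ell/b\le 3\Lambda/b$,

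$$(8\ell^2)^{2w}\le\Lambda^{6w}\le 2^{18\Lambda(\log\Lambda)/b}\le(\tau s)^\varepsilon. \tag{1}$$

Let $P$ be the problem of Lemma 3. It has $\tau2^g\ge\tau s^{1-\varepsilon}$ minimal solutions outside $S$, which is the first claim.

Since $q\le2\Lambda^{18/\varepsilon}$, the size of $P$ is

$$O\big(\|S\|\log2\tau+s^{1-\varepsilon}\Lambda^{54/\varepsilon}\big),$$

where the hidden constant is absolute. The first term is at most $s/c$. The assumption on $s$ also gives $\Lambda\le s^{1/c}+\log s$, which is at most $2s^{\varepsilon^2/108}$ for large $c$. The second term is then at most $2^{54/\varepsilon}s^{1-\varepsilon/2}$. Thus $|P|\le s$ for large $c$.

For the second claim, let $M'$ and $T'$ be the manifestations and the theory of $P'$, and let $C$ be a set of hypotheses consistent with $T'$. We apply Lemma 2 with $X_0=C\cap X$ and $B=C\cap Y$.

If $U\subseteq X_0$ contains no graph, then $U\cup B$ contains no minimal solution of $P'$, so it is not a solution. It is consistent with $T'$, being a subset of $C$. Therefore $U\cup B\cup\{T'\}\not\models M'$, as the lemma requires.

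Each solution $Z\cup G_{Z,u}$ contained in $C$ gives a graph $G_{Z,u}\subseteq X_0$ with $G_{Z,u}\cup B\cup\{T'\}\models M'$. Different solutions give different graphs. By Lemma 2 and (1), there are at most $|P'|(\tau s)^\varepsilon$ of them. ∎

When all the hypotheses are consistent together, this matches the upper bound of Theorem 2.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. For every family $S$ and every $s\ge c\|S\|(\log2\tau(S))^c$, there is a definite problem $P$ with $|P|\le s$ and $S\subseteq SOL_\subseteq(P)$ such that every Horn problem that retracts $S$ has size at least*

$$(\tau(S)\,s)^{1-\varepsilon}.$$

*The same bound holds for every definite problem over the same hypotheses whose set of minimal solutions is $MIN\_SOL_\subseteq(P,S)$.*

*Proof.* Take $P$ from Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$. Let $H$ be its set of hypotheses and $\tau=\tau(S)$. In both cases $H$ is consistent with the theory of the new problem $P'$: in the first because $H$ is one of its solutions, and in the second because the theory is definite. Since $H$ contains all the other-best solutions,

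$$|P'|\ge\frac{\tau s^{1-\varepsilon/2}}{(\tau s)^{\varepsilon/2}}\ge(\tau s)^{1-\varepsilon}.\qquad ∎$$

The bound exceeds the original size whenever $\tau(S)$ is at least a fixed power of $s$ and $\varepsilon$ is small enough. Families of $m$ disjoint sets of $a$ hypotheses show its range.

- For fixed $m$ and growing $a$, a problem of size $a\cdot\mathrm{polylog}(a)$ requires size $a^{(m+1)(1-\varepsilon)}$ after retraction. One explanation is enough for an almost quadratic increase.
- For $a=2$ and growing $m$, a problem of size polynomial in $m$ requires size $2^{(1-\varepsilon)m}$. By blocking, the same minimal solutions are those of a Horn problem of polynomial size.

The second example also shows that the tradeoff in Theorem 3 is essentially tight between these two extremes. Retract $j$ of the pairs and then block the others. By Theorem 2 the result has size $O(2^js)$. The set consisting of $X$, the retracted pairs and one element of each blocked pair is consistent with it. This set contains $2^{j+g}\ge2^js^{1-\varepsilon}$ other-best solutions.

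If the new theory may be an arbitrary formula, we only have a conditional bound. It follows from the usual encoding of satisfiability by a monotone formula, of the kind used in [11].

**Theorem 5.** *Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, retraction cannot always be done in polynomial size, even if the new theory is an arbitrary formula, $P$ is definite, and $S$ consists of disjoint pairs.*

*Proof.* Let $P_n$ have the manifestation $t$ and the hypotheses $y_j^\sigma$ and $x_{ij}^\sigma$, for $1\le i,j\le n$ and $\sigma\in\{0,1\}$. Its clauses are

$$y_j^0\wedge y_j^1\to t,\qquad x_{ij}^\sigma\wedge y_j^\sigma\to f_i,\qquad f_1\wedge\cdots\wedge f_n\to t .$$

The pairs $\{y_j^0,y_j^1\}$ are minimal solutions. Let $\langle H,M',T'\rangle$ retract them. Since $H$ contains a free solution of $P_n$, it is a solution of the new problem, so all its subsets are consistent with $T'$.

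Any CNF formula $\varphi$ can be padded to have $n$ variables and $n$ clauses, for some $n$ linear in its length. Let $A_\varphi$ contain every $y_j^\sigma$, and those $x_{ij}^\sigma$ for which giving the value $\sigma$ to variable $j$ satisfies clause $i$. This set contains a free solution exactly when $\varphi$ is satisfiable.

Hence $\varphi$ is unsatisfiable exactly when $A_\varphi\cup\{T',\neg\bigwedge M'\}$ is satisfiable. If the new problem has polynomial size, it can serve as advice for all such $\varphi$, which places unsatisfiability in NP/poly. ∎

## 5 $k$-th Best Solutions

In the previous section, the cost could be avoided by making some hypotheses inconsistent. We now show that this does not help a Horn theory when the solutions to be eliminated are all those that precede the $k$-th best.

**Definition 4.** The solutions of *rank* $0$ are the minimal ones. The solutions of rank $k$ are those minimal under inclusion once the solutions of ranks $0,\ldots,k-1$ have been removed.

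The solutions of rank 1 are the second-best ones when all the best are given. The rank of $A$ is the largest number of strict inclusions in a chain of solutions ending at $A$. By convexity,

$$\mathrm{rank}(A)=|A|-\min\{|A'|\mid A'\subseteq A,\ A'\in SOL(P)\}. \tag{2}$$

For fixed $k\ge1$, the solutions of rank $k$ are the minimal solutions of a problem of polynomial size. Take $T^H$ and, for every $R\subseteq H$ with $|R|=k$, the copy $T^{H\setminus R}$ and the clause $\bigwedge R\wedge\bigwedge M^{H\setminus R}\to t$. By Lemma 1 and (2), the explanations of $t$ are the solutions of $P$ of rank at least $k$. For Horn theories, no single polynomial works for all $k$.

**Theorem 6.** *For infinitely many $k$ there is a definite problem $P$ of size $O(k^3)$ with the following property. Every Horn problem over the same hypotheses whose minimal solutions are the solutions of $P$ of rank $k$ has size at least $2^{k^{1/12}}$.*

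*Proof.* Let $w$ be large and $b=\lceil5\log w\rceil$. Then $w^5\le q<2w^5$ and $q\ge2(8\ell^2)^2$, so $(b,w)$ is admissible. Put $J=q^2+1$ and $k=J\ell$. For large $w$, $k\le w^{12}$.

The hypotheses of $P$ are the points $X$, the members of $J$ disjoint blocks $Y_1,\ldots,Y_J$, and $k$ *idle* hypotheses that do not occur in the theory. Each block consists of $\ell$ pairs $y,\bar y$, so a choice of one element from each pair encodes a graph. Let $B$ be the union of the blocks.

Consider the circuit that takes a string of $\ell$ bits and tells, for each point, whether it is in the corresponding graph. It has $O(q^3)$ gates. For each block $Y_i$, write the clauses (c)–(f) of Lemma 3 for this circuit, with separate auxiliary variables, no index $u$, and a variable $t_i$ in place of $t$. They have two properties:

- a set that misses both elements of some pair of $Y_i$ does not derive $t_i$;
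- a set with exactly one element of each pair of $Y_i$ derives $t_i$ if and only if it contains the graph they encode.

Add the clauses $t_1\wedge\cdots\wedge t_J\to t$ and $\bigwedge B\to t$, where $t$ is the only manifestation. The size of $P$ is $O(Jq^3)=O(k^3)$. Every set $U\cup B$ with $U\subseteq X$ is a solution.

Let $P'=\langle H,M',T'\rangle$ be a Horn problem whose minimal solutions are the solutions of $P$ of rank $k$. We show that $U\cup B$ entails $M'$ under $T'$ if $U$ is a graph, and does not if $U$ contains none.

If $U$ is a graph, keep in each block only the $\ell$ hypotheses that encode it. This removes $J\ell=k$ elements from $U\cup B$ and leaves a solution of $P$. By (2), $U\cup B$ has rank at least $k$, so it contains a solution of rank exactly $k$. Therefore $U\cup B\cup\{T'\}\models M'$.

If $U$ contains no graph, every solution of $P$ within $U\cup B$ has at least $\ell+1$ hypotheses in each block. Indeed, it either contains $B$ or derives every $t_i$, and in the latter case the two properties apply. By (2),

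$$\mathrm{rank}(U\cup B)\le q^2+2J\ell-J(\ell+1)=k-1 .$$

Adding an idle hypothesis increases the rank by exactly one. Hence $U\cup B$ is a proper subset of a solution of rank $k$, which is a minimal solution of $P'$. It is therefore consistent with $T'$ but not a solution of $P'$, so $U\cup B\cup\{T'\}\not\models M'$.

Lemma 2 now applies with $X_0=X$, and counts all $q^w$ graphs:

$$|P'|\ge\frac{q^w}{(8\ell^2)^{2w}}\ge2^w\ge2^{k^{1/12}}.\qquad ∎$$

## 6 Conclusions

The reduction that Liberatore and Schaerf asked for exists when the given solutions are minimal and the second-best ones are sought. For other-best solutions, a small Horn rewriting must in general make the hypotheses inconsistent. If it may not, taking one copy of the theory for each minimal hitting set is optimal in the worst case, up to an arbitrarily small loss in the exponent. This holds for every family of given solutions, at all sizes above the threshold of Theorem 4. For $k$-th best solutions in the subset order, with $k$ unbounded, Horn theories may need superpolynomial size even when inconsistency is allowed.

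Two questions remain open. The first is whether the loss $(\tau(S)s)^\varepsilon$ in Theorem 4 can be reduced to a polynomial in $s$ when $\tau(S)$ is exponential.

The second concerns small ranks. The construction in Section 5 uses about $|H|^k$ copies of the theory, while Theorem 6 only applies when $k$ is a power of $|H|$. We do not know whether the exponent must grow with $k$ when $k$ is constant.
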